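# Unequal and sequential enrollment in multi-site experiments: minimax risk for the variance of LATEs and the gain from targeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-site experiments with a handful of units per site can estimate the cross-site variance of intention-to-treat effects at the parametric rate. For the complier-weighted variance of local average treatment effects (LATEs), de Chaisemartin and Deeb obtain only a lower bound. We determine how accurately the best experiment with $N$ units in expectation can estimate that variance. We assume i.i.d. sites and units, outcomes in $[0,1]$, an average first stage of at least $p\in(0,1)$, and no cap on the number or size of sites. If enrollment is set in advance, the minimax mean squared error is asymptotically $(6-4\sqrt2)(1-p)p^{-2}\log N\log\log N/N$. With sequential enrollment it has order $\log N/N$, so no design attains the parametric rate. If controls cannot access the treatment, the two orders become $\log N/N$ and $1/N$. For the mean absolute site effect, which determines the gain from targeting, we find the exact constant for both kinds of design: the risks are asymptotically $2\log N\log\log N/N$ and $\log N/(\sqrt{2\pi e}\,N)$.

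> "Trop de distance et trop de proximité empêche la vue."
> *"Too far and too near both keep us from seeing."*
> Blaise Pascal, *Pensées*

## 1 Introduction

A researcher planning a multi-site randomized controlled trial (RCT) must decide how to spread a limited number of units across sites. De Chaisemartin and Deeb (2024), henceforth CD, show that very small sites are enough for many purposes. With two or three units per arm in each site, their corrected moments estimate the variance and the third moment of site effects at the parametric rate. Under imperfect compliance, the same holds for a variance of LATEs that weights sites by their squared first stages. But the overall LATE weights sites by their shares of compliers, and for the variance under those weights CD give only a lower bound.

We ask how far this can be improved when the researcher chooses the design as well as the estimator. Sites and units are sampled i.i.d. and are in unlimited supply. Outcomes lie in $[0,1]$, the average first stage is at least $p$, and the expected number of units is at most $N$. A design is *predetermined* if site and arm sizes are chosen before any data are seen, and *sequential* if they may depend on past observations. Table 1 gives the smallest achievable worst-case mean squared error.

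**Table 1: Minimax mean squared error as $N\to\infty$**

| Target | Predetermined | Sequential |
|---|---|---|
| LATE variance, two-sided noncompliance | $\sim(6-4\sqrt2)\dfrac{1-p}{p^2}\dfrac{\log N\log\log N}{N}$ | $\asymp\dfrac{\log N}{N}$ |
| LATE variance, one-sided noncompliance | $\asymp\dfrac{\log N}{N}$ | $\asymp\dfrac1N$ |
| Mean absolute site effect | $\sim\dfrac{2\log N\log\log N}{N}$ | $\sim\dfrac{\log N}{\sqrt{2\pi e}\,N}$ |

*Notes:* $\sim$ means that the ratio tends to one, and $\asymp$ that it is bounded away from zero and infinity.

First, CD's parametric rate cannot be extended uniformly to the complier-weighted variance under their exclusion and monotonicity assumptions, whatever the design. The loss is only logarithmic, and for predetermined designs we compute it exactly. Designs with equal site sizes lose a power of $N$.

Second, the parametric rate is attainable when controls cannot access the treatment, but only with sequential enrollment. We construct a rule that enrolls a bounded expected number of units in a site and returns an unbiased estimator, with bounded variance, of the term missing from CD's analysis.

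Third, we find both exact constants for the mean absolute site effect. The optimal sequential design is built on CD's own statistic, the squared estimated effect minus its estimated variance. Computed on batches of units, that statistic decides whether a site stays open. A new inequality for Brownian stopping times shows that no other enrollment policy has a smaller asymptotic worst-case risk.

These results are asymptotic benchmarks. Our designs make a few sites very large, and we show that predetermined designs cannot avoid this.

### Related literature and paper outline

Walters (2015) and Adusumilli, Agostinelli and Borghesan (2024) study LATE heterogeneity with random-effects models. CD dispense with such models and take the design as given. We follow their framework and optimize over designs.

Our targets are nested expectations. For kinked integrands such as the absolute value, multilevel Monte Carlo achieves mean squared error $O(\log^2N/N)$ in general (Giles and Goda, 2019, Theorem 2). It achieves $O(1/N)$ when little mass lies near the kink (Bujok, Hambly and Reisinger, 2015; Giles and Goda, 2019). The titles of two recent preprints by Dewasurendra (2026a,b) announce optimal rates for such problems. We know them only through their citation in arXiv:2612.50848. We therefore claim no priority for the orders of magnitude in the last row of Table 1. Our contributions are the three exact constants and the results on LATEs, for which we know of no precedent.

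Lee and Valiant (2021) estimate the fraction of positively biased coins in a population whose biases are bounded away from zero. They reduce fully adaptive designs to single-coin rules, an idea that Lemma 1 applies to Fisher information. They also show that nonadaptive designs pay a logarithmic price for rare types, which is the mechanism behind our $\log\log N$ factor. Wang et al. (2022) compare adaptive and nonadaptive estimation of quantiles and trimmed means.

Lemma 2 uses the randomized debiasing of Rhee and Glynn (2015) and Blanchet and Glynn (2015). Proposition 1 uses a reverse-martingale argument from the Bernoulli-factory literature (Nacu and Peres, 2005; Łatuszyński et al., 2011). The critical role of the boundary $|W_t|=\sqrt t$ for Brownian motion goes back to Breiman (1967) and Shepp (1967).

Section 2 presents the framework and Section 3 the results. Appendices A and B prove the lower and upper bounds.

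## 2 General framework

### 2.1 Setup and target parameters

A unit assigned to arm $d\in\{0,1\}$ has take-up $O_1(d)\in\{0,1\}$ and outcome $O_2(d)$. We observe its arm $D$ and $(O_1,O_2)=(O_1(D),O_2(D))$.

**Assumption 1 (Sampling).** *Sites $S_1,S_2,\dots$ are i.i.d. Given the sites, units' potential variables are independent, with a distribution that depends only on their site. Nothing is observed about a site except its units' data. Outcomes lie in $[0,1]$.*

A site's first stage and intention-to-treat effect are
$$\mu_{\rm FS}(S)=\mathbb E[O_1(1)-O_1(0)\mid S],\qquad \mu_{\rm ITT}(S)=\mathbb E[O_2(1)-O_2(0)\mid S].$$
We weight sites equally and write FS and ITT for the means of these two variables. Fix $p\in(0,1)$.

**Assumption 2 (Exclusion, monotonicity and relevance).** *Assignment affects the outcome only through take-up, $O_1(1)\ge O_1(0)$ almost surely, and ${\rm FS}\ge p$.*

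Let $\mathcal P_2$ be the class of populations satisfying both assumptions. Let $\mathcal P_1\subset\mathcal P_2$ be the subclass with one-sided noncompliance, meaning $O_1(0)=0$.

A site's LATE is $\mu_{\rm LATE}=\mu_{\rm ITT}/\mu_{\rm FS}\in[-1,1]$ (Imbens and Angrist, 1994), with $0/0=0$. The overall LATE is ${\rm LATE}={\rm ITT}/{\rm FS}$. Our first target is CD's complier-weighted variance
$$\sigma^2_{\rm LATE}=\mathbb E\Big[\frac{\mu_{\rm FS}(S)}{\rm FS}\{\mu_{\rm LATE}(S)-{\rm LATE}\}^2\Big]=\frac{Q}{\rm FS}-{\rm LATE}^2,\qquad Q=\mathbb E\Big[\frac{\mu_{\rm ITT}(S)^2}{\mu_{\rm FS}(S)}\Big].\tag{1}$$
Only $Q$ is hard to estimate.

Our second target is $\Psi=\mathbb E|\mu_{\rm ITT}(S)|$. Offering the program exactly where its effect is positive raises the mean outcome by $(\Psi-|{\rm ITT}|)/2$, relative to the better of offering it everywhere or nowhere. We call this the gain from targeting.

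### 2.2 Designs and minimax risk

At each step, a *sequential design* either stops or enrolls a new unit in a chosen arm of a chosen site, old or new. Its choices may depend on all past data and on independent randomization. A design is *predetermined* if its choices depend on the randomization alone. It has *budget* $N$ if it enrolls at most $N$ units in expectation under every population in the class. A *site rule* is a design that uses a single site.

For a target $\vartheta$ and a class $\mathcal P$, let
$$\mathcal R_N^{\rm seq}(\vartheta,\mathcal P)=\inf\ \sup_{P\in\mathcal P}\mathbb E_P\big[\{\widehat\vartheta-\vartheta(P)\}^2\big],$$
where the infimum is over sequential designs with budget $N$ and over all estimators. Define $\mathcal R_N^{\rm pre}$ likewise for predetermined designs.

## 3 Minimax risk in multi-site RCTs

### 3.1 Estimating the variance of LATEs with two-sided noncompliance

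**Theorem 1.** *As $N\to\infty$:*

1. $\displaystyle \mathcal R_N^{\rm pre}(\sigma^2_{\rm LATE},\mathcal P_2)\sim(6-4\sqrt2)\,\frac{1-p}{p^2}\,\frac{\log N\,\log\log N}{N}$.
2. $\displaystyle \mathcal R_N^{\rm seq}(\sigma^2_{\rm LATE},\mathcal P_2)\asymp\frac{\log N}{N}$.

A site with first stage $\delta$ contributes at most $\delta$ to $Q$, and learning its LATE takes about $\delta^{-2}$ units. Variance times cost is therefore the same at every scale $\delta$. The number of scales between $N^{-1/2}$ and one is of order $\log N$, which explains the first logarithm.

In the hardest populations, each scale holds a fraction of order $1/\log N$ of the sites. To tell those sites from the many with weaker first stages, a predetermined design must enlarge them by a factor of order $\log\log N$. A sequential design can close unpromising sites early instead.

The constant is $6-4\sqrt2=2(\sqrt2-1)^2$. The number $\sqrt2-1$ is the error of the best linear approximation to $y^2/x$ on $\{|y|\le x\}$, measured relative to $\sqrt{x^2+y^2}$.

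**Remark 1 (Strictly positive first stages).** CD assume $\mu_{\rm FS}(S)>0$ almost surely. Adding this restriction changes none of our results; see Appendix A.2.

### 3.2 Estimating the variance of LATEs with one-sided noncompliance

**Theorem 2.**

1. $\mathcal R_N^{\rm pre}(\sigma^2_{\rm LATE},\mathcal P_1)\asymp\log N/N$.
2. $\mathcal R_N^{\rm seq}(\sigma^2_{\rm LATE},\mathcal P_1)\asymp1/N$.
3. *For every $\epsilon>0$, there are a constant $C$ and a sequential site rule, enrolling $T$ units and returning a statistic $Y$, such that in every population of $\mathcal P_1$,*
$$\mathbb E[Y\mid S]=\frac{\mu_{\rm ITT}(S)^2}{\mu_{\rm FS}(S)},\qquad \mathbb E[Y^2\mid S]\le C,\qquad \mathbb E[T\mid S]\le\epsilon .$$

With one-sided noncompliance, compliers are seen directly in the treatment arm. About $1/\delta$ units reveal that a first stage is of order $\delta$, far fewer than the $\delta^{-2}$ needed to learn the LATE. A sequential design can thus find a site's scale at negligible cost.

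Point 3 brings $\sigma^2_{\rm LATE}$ within CD's framework. Take an experiment with $n$ sites and two units per arm, and run the rule on additional units in each site. The expected site size is at most $4+\epsilon$. The site averages of $Y$ and of the two differences in means are means of i.i.d. variables with finite variance. By the delta method, plugging them into (1) gives a $\sqrt n$-consistent and asymptotically normal estimator.

### 3.3 Estimating the gain from targeting

**Theorem 3.** *Let $\mathcal P$ be $\mathcal P_2$, $\mathcal P_1$, or the subclass with full compliance. As $N\to\infty$,*
$$\mathcal R_N^{\rm pre}(\Psi,\mathcal P)\sim\frac{2\log N\,\log\log N}{N},\qquad \mathcal R_N^{\rm seq}(\Psi,\mathcal P)\sim\frac{\log N}{\sqrt{2\pi e}\,N}.$$
*The minimax risks for the gain from targeting are asymptotically one quarter of these.*

The sequential constant is $\phi(1)$, where $\phi$ is the standard normal density. It comes from two matching propositions.

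The first constructs a stopping rule. Let $\xi_1,\xi_2,\dots$ be i.i.d. signs with mean $m$. For $t\ge2$, the squared sample mean minus its estimated variance is
$$U_t=\bar\xi_t^{\,2}-\frac{1-\bar\xi_t^{\,2}}{t-1}=\frac1{t(t-1)}\sum_{i\ne i'}\xi_i\xi_{i'} .$$
Let $\bar U_2=1$. For $t\ge3$, let $\bar U_t$ be the average of $(U_{t-1})_+$ over the $t$ leave-one-out samples.

**Proposition 1 (Enrolling while the corrected square is positive).** *After each draw $t\ge2$, continue with probability $(U_t)_+/\bar U_t$. This ratio is at most one, and the probability of continuing through draw $t$ is $\mathbb E_m(U_t)_+\ge m^2$. When $m=0$, that probability is at most $1/(t-1)$ and is asymptotic to $2\phi(1)/t$.*

The rule stops at the latest when the absolute $t$-statistic falls to one or below. The second proposition limits how well any rule can keep sites with an effect open while closing sites without one.

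**Proposition 2 (A stopping-time inequality).** *Let $W$ be a Brownian motion with drift $\theta$ under $\mathbb P_\theta$. For every $\eta>0$ there is $R\ge1$ such that every stopping time $\tau$, possibly randomized, satisfies*
$$\int_{\mathbb R}\mathbb P_\theta\Big(\tau\ge\frac{R^2}{\theta^2}\Big)\frac{d\theta}{|\theta|^3}\le\Big(\frac1{2\phi(1)}+\eta\Big)\mathbb E_0[\tau].$$

Informally, run the rule of Proposition 1 up to a long horizon $t$. The left side is then about $\log t$ and $\mathbb E_0[\tau]$ is about $2\phi(1)\log t$, so the two constants agree. The optimal design in Appendix B.5 applies the rule to batches of units, one range of effect sizes at a time.

### 3.4 Limitations and avenues for future research

**Proposition 3 (Some sites must be large).** *For either target and either class $\mathcal P_1$ or $\mathcal P_2$, there is $c>0$, depending only on $p$, with the following property. If a predetermined design with budget $N$ has at most $M\le N$ units per site, its worst-case mean squared error is at least $c(NM)^{-1/2}$. If every site has exactly $M$ units, that error is also at least $cN^{-2/3}$.*

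Approaching the predetermined risks of Table 1 thus requires sites with $N^{1-o(1)}$ units. Our sequential designs also have unbounded site sizes, and they need outcomes to be observed while enrollment is under way. We do not determine the minimax risk under a cap on site sizes, nor the constants in the three cells of Table 1 marked $\asymp$.

## 4 Conclusion

With bounded outcomes and freely chosen site sizes, the complier-weighted variance of LATEs can be estimated at nearly the rate CD obtain for their targets. The remaining logarithmic gap is unavoidable under two-sided noncompliance. Under one-sided noncompliance, sequential enrollment closes it and predetermined enrollment does not. For the gain from targeting, sequential enrollment divides the minimax risk by a factor asymptotic to $2\sqrt{2\pi e}\,\log\log N$.

## Appendix A. Proofs of the lower bounds

In both appendices, $\ell=\log N$, $\beta=\sqrt2-1$, and $(x,y)=(\mu_{\rm FS}(S),\mu_{\rm ITT}(S))$. We fix a small $\eta>0$ and let $N\to\infty$. When an exact constant is claimed, we then let $\eta\to0$. Constants $c,C$ may depend on $p$ and on fixed tuning parameters, but not on $N$, the site or the scale. Constants implicit in $O(\eta)$ are absolute.

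For a unit with a binary outcome, define the signs
$$X_1=(2D-1)(2O_1-1),\qquad X_2=(2D-1)(2O_2-1).\tag{2}$$

### A.1 An information inequality

Let $\Pi$ be a distribution of sites with binary outcomes, and let $\nu$ be a signed measure of total mass zero. For a site rule enrolling $T$ units, let $P_\Pi$ and $P_\nu$ be the corresponding mixtures of the laws of its data. Put $I=\int(dP_\nu/dP_\Pi)^2dP_\Pi$.

**Lemma 1.** *Suppose $r|\nu|\le\varepsilon\Pi$ with $\varepsilon\le1/2$. Suppose the populations $\Pi_s=\Pi+s\nu$, $|s|\le r$, lie in the class, and the target is affine in $s$ with slope $\gamma$. If $I\le\kappa\,\mathbb E_\Pi T$ for every site rule with bounded $T$, then every design with budget $N$ has worst-case risk at least*
$$\frac{\gamma^2}{(1-\varepsilon)^{-2}\kappa N+\pi^2/r^2}.$$
*For a predetermined design, it suffices that $I\le\kappa m$ for each fixed allocation of $m$ units that it may give to a site.*

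*Proof.* Since $\Pi_s\ge(1-\varepsilon)\Pi$, the information of a bounded site rule at $s$ is at most $\kappa'\mathbb E_sT$, where $\kappa'=(1-\varepsilon)^{-2}\kappa$.

Up to a factor free of $s$, the likelihood after $k$ steps is the product of the sites' mixture likelihoods. The score is therefore $\sum_iM_{i,k}$, where $M_{i,k}$ is the posterior mean of $(d\nu/d\Pi_s)(S_i)$. Each $M_{i,k}$ is a martingale started at zero, and only one of them moves at each step. Hence they are orthogonal.

Condition on the randomization and on all potential data of the other sites. The first $k$ steps then act on site $i$ as a bounded site rule. So $\mathbb E_sM_{i,k}^2\le\kappa'\mathbb E_sT_i$, where $T_i$ is the final size of site $i$. Summing over $i$, the score martingale has second moment at most $\kappa'N$. Its terminal value thus has mean zero and variance at most $\kappa'N$. For a predetermined design the same follows by conditioning on the allocation, which makes sites independent.

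The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $\gamma^2$ divided by the sum of the mean Fisher information and the prior's information. The prior $r^{-1}\cos^2(\pi s/2r)$ on $[-r,r]$ has information $\pi^2/r^2$. ∎

We use two devices to bound $I$. Let $L$ be the likelihood ratio of a site's data relative to a null site with law $\mathbb P_0$. Put $A=\int L\,d\nu$ and $B=\int L\,d\Pi$, so that $I=\mathbb E_0[A^2/B]$. For any data-dependent set $E$ of sites, let $A'=\int_EL\,d\nu$ and $A''=A-A'$. By Cauchy–Schwarz,
$$A'^2/B\le\int_E(d\nu/d\Pi)^2L\,d\Pi.\tag{3}$$
If $\Pi$ gives mass $\pi_0$ to the null site, then $B\ge\pi_0$ and
$$\sqrt I\le\sqrt{\mathbb E_0[A'^2/B]}+\sqrt{\mathbb E_0[A''^2]/\pi_0}.\tag{4}$$

### A.2 Three families of populations

Each family consists of sites $(k,t)$, where $k$ indexes a direction and $t\ge0$ is a magnitude. All directions share the null site $t=0$. Directions carry signed weights $c_k$ with $\sum_k|c_k|=1$.

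**Family 1 (two-sided noncompliance).** For $|y|\le x\le1/2$, let $(O_1,O_2)$ have in arm $d$ the law
$$q_d(o_1,o_2)=\tfrac14\big[1+(2d-1)\{x(2o_1-1)+y(2o_2-1)\}\big].$$
This law satisfies exclusion and monotonicity. Indeed, take always-takers and never-takers with outcome $o_2$ in proportions $q_0(1,o_2)$ and $q_1(0,o_2)$, and compliers with effect $\pm1$ in proportions $(x\pm y)/2$.

In either arm, $(X_1,X_2)$ has density $1+xX_1+yX_2$ relative to two independent fair signs. Site $(k,t)$ is the one with density $1+t\zeta_k$, where
$$\zeta_\pm=(X_1\pm X_2)/\sqrt2,\quad\zeta_0=X_1,\qquad c_\pm=\beta/\sqrt2,\quad c_0=-\beta .$$

**Family 2 (full compliance).** In either arm, $X_2$ has density $1+t\zeta_k$ relative to a fair sign, with $\zeta_\pm=\pm X_2$ and $c_\pm=1/2$.

In these two families,
$$\mathbb E_0\zeta_k=0,\qquad\mathbb E_0\zeta_k^2=1,\qquad\textstyle\sum_kc_k\zeta_k=0.\tag{5}$$

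**Family 3 (one-sided noncompliance).** A fraction $t$ of units are compliers and the rest are never-takers. Never-takers' outcomes and compliers' treated outcomes are fair coins. Compliers' untreated outcome is $0$, $1$, or a fair coin, according to the direction. The weights are $1/4$, $1/4$ and $-1/2$ respectively.

Let $p_0=p$ in Families 1 and 3, and $p_0=0$ in Family 2. Let $\Pi$ give mass $p_0$ to a full-compliance site whose outcomes are fair coins. For $N^{-(1-\eta)/2}\le t\le N^{-\eta/2}$, let
$$\Pi(k,dt)=(1-p_0)|c_k|\frac{2\,dt}{\ell t},\qquad\nu(k,dt)=(1-p_0)c_k\frac{2\,dt}{\ell t^2}.\tag{6}$$
The null site receives the remaining $\Pi$-mass $2\eta(1-p_0)$, and the $\nu$-mass that makes the total zero. With $r=N^{-1/2+\eta/4}$, Lemma 1 applies with $\varepsilon\to0$. The term $r^{-2}=N^{1-\eta/2}$ will be negligible.

Along each path $\Pi_s$, ${\rm ITT}=0$ and FS is constant. In Families 1 and 3, $p\le{\rm FS}\le p+o(1)$. The slopes of the targets are as follows.

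- Family 1, target $\sigma^2_{\rm LATE}$: $\gamma=(1-2\eta)(1-p)\beta/{\rm FS}$.
- Family 2, target $\Psi$: $\gamma=1-2\eta$.
- Family 3, target $\sigma^2_{\rm LATE}$: $\gamma=(1-2\eta)(1-p)/(8\,{\rm FS})$.

To justify Remark 1, replace the null site of Family 1 or 3 by a site with zero effect and first stage $x\downarrow0$. The probability of each finite data history converges. By Fatou's lemma, budget constraints and risk bounds that hold for all strictly positive first stages pass to the populations $\Pi_s$.

### A.3 Predetermined designs in Theorems 1 and 3

Consider $m\ge1$ units from a site of Family 1 or 2. Let $H=\ell^{1-\eta/2}$ and $K=2(1-\eta)\log\ell$. Take $E=\{t\sqrt m>1,\ L>H\}$.

We first bound $A''$. Since $\nu$ has total mass zero,
$$A''=\int_{t\sqrt m\le1}(L-1)\,d\nu+\int_{t\sqrt m>1}(L\mathbf 1\{L\le H\}-1)\,d\nu .$$
When $t\sqrt m\le1$, the part of $L-1$ that is nonlinear in $t$ has $L^2(\mathbb P_0)$ norm $\{(1+t^2)^m-1-mt^2\}^{1/2}\le mt^2$. The linear parts cancel across directions by (5). Also, $\mathbb E_0[L^2\mathbf 1\{L\le H\}]\le H$. Minkowski's inequality and (6) give
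$$\|A''\|_2\le\frac2\ell\Big\{\int_0^{m^{-1/2}}m\,dt+(\sqrt H+1)\int_{m^{-1/2}}^\infty\frac{dt}{t^2}\Big\}\le\frac{6\sqrt{mH}}\ell .$$
Thus $\mathbb E_0A''^2=o\{m/(\ell K)\}$, uniformly in $m$.

We next bound $A'$. Let $\alpha=\eta/4$. Uniformly over the support of (6),
$$\mathbb E_0L^{1+\alpha}\le\exp\{(1+o(1))\alpha(1+\alpha)mt^2/2\}.$$
Since $(1+\alpha)(1-\eta)\le1-3\eta/4$, for $mt^2\le K$ we obtain
$$\mathbb P_{k,t}(L>H)\le H^{-\alpha}\mathbb E_0L^{1+\alpha}\le\ell^{-\alpha(\eta/4-o(1))}.$$
For $mt^2>K$, bound this probability by one. By (3),
$$\mathbb E_0[A'^2/B]\le\int_{t\sqrt m>1}t^{-2}\,\mathbb P_{k,t}(L>H)\,d\Pi\le(1-p_0)\frac m\ell\Big(\frac1K+\ell^{-c}\Big).$$

By (4), Lemma 1 applies with $\kappa=(1+o(1))(1-p_0)/(\ell K)$. The risk is at least $(1-o(1))\gamma^2\ell K/\{(1-p_0)N\}$. As $\eta\to0$, this gives the constant $2\beta^2(1-p)/p^2$ for Family 1 and the constant $2$ for Family 2. ∎

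### A.4 Sequential designs in Theorem 1

Use Family 1 and a bounded site rule. Let $R_j$ be the largest of $\sqrt j$ and the absolute partial sums of $X_1$ and of $X_2$ up to unit $j$. Its increments are at most one. Doob's inequality and Wald's identity give $\mathbb E_0R_T^2\le9\mathbb E_0T$.

Let $L_j$ be the likelihood ratio of site $(k,t)$ after $j$ units. Expanding $\log L_j$ shows that, when $tR_j\le2$,
$$\Big|L_j-1-t\sum_{i\le j}\zeta_{k,i}\Big|\le Ct^2R_j^2.\tag{7}$$

Take $E=\{tR_T\ge1\}$. At the first $j$ with $tR_j\ge1$, (7) gives $L_j\le C$. Optional stopping yields $\mathbb E_0[L_T\mathbf 1\{tR_T\ge1\}]\le C\,\mathbb P_0(tR_T\ge1)$. By (3) and (6),
$$\mathbb E_0[A'^2/B]\le C\,\mathbb E_0R_T^2/\ell .$$
By (5) and (7),
$$|A''|\le\frac C\ell\Big(\int_0^{1/R_T}R_T^2\,dt+\int_{1/R_T}^\infty\frac{dt}{t^2}\Big)\le\frac{CR_T}\ell .$$

Since $\mathbb E_0T\le\mathbb E_\Pi T/\pi_0$, (4) gives $I\le C\,\mathbb E_\Pi T/\ell$. Lemma 1 gives a risk of at least $c\ell/N$. ∎

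### A.5 Lower bounds in Theorem 2, and proof of Proposition 3

In Family 3, fix an allocation of $m$ units, of which $m_0$ are controls. Let $P_t^+$ be the equal mixture of the laws in the first two directions, and $P_t^-$ the law in the third. The treatment arm has the same law in all three directions. Control outcomes, coded as signs, have mean $-t$, $t$ or $0$. The chi-square divergence of $P_t^+$ from $P_t^-$ is therefore $\{(1+t^2)^{m_0}+(1-t^2)^{m_0}\}/2-1$. Hence
$$d_m(t):=\frac12\int\frac{(dP_t^+-dP_t^-)^2}{dP_t^++dP_t^-}\le\min\{1,\cosh(mt^2)-1\}\le\min\{1,m^2t^4\}.$$
Cauchy–Schwarz over $t$ gives $I\le(2/\ell)\int_0^\infty t^{-3}\min\{1,m^2t^4\}dt=2m/\ell$. Lemma 1 proves the lower bound in Point 1.

Now replace the distribution of $t$ in (6) by a single value. That is, let $\Pi(k,t)=(1-p)|c_k|$ and $\nu(k,t)=(1-p)c_k$, keep mass $p$ on the full-compliance site, and take $r=\varepsilon=1/2$. Both targets have slope at least $ct$.

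Since $|d\nu/d\Pi|\le1$, every site rule has $I\le\mathbb P(T\ge1)\le\mathbb E_\Pi T$. Taking $t=1$ proves the lower bound in Point 2.

For fixed allocations with $m\le M$, we have $I\le d_m(t)\le Mt^4m$. Taking $t=(NM)^{-1/4}$ gives a risk of at least $c(NM)^{-1/2}$. If all sites have size $M$, taking $t=1$ and $\kappa=1/M$ gives a risk of at least $cM/N$. The larger of these two bounds is at least $cN^{-2/3}$. ∎

### A.6 Proof of Proposition 2

Let $C_*=1/\{2\phi(1)\}$. Define an even function $u$ by $u=0$ on $[-1,1]$ and
$$u(z)=(z^2-1)\int_1^z\frac{1-s\phi(s)/\phi(1)}{(s^2-1)^2\phi(s)}\,ds,\qquad z>1 .$$
The function $s\phi(s)$ is maximal at $s=1$, so the integrand is nonnegative and extends smoothly to that point. Hence $u\ge0$ and $u'$ is locally Lipschitz. L'Hôpital's rule gives $u(z)\sim1/\{|z|^3\phi(z)\}$ as $|z|\to\infty$.

For $z>1$, the definition gives
$$\phi(z)\{(z^2-1)u'-2zu\}=1-z\phi(z)/\phi(1).$$
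Differentiating and dividing by $(z^2-1)\phi(z)$ yields
$$u''-zu'+2u=2C_*\mathbf 1\{|z|>1\}\qquad(|z|\ne1).$$

Let $z_t=W_t/\sqrt t$. By Itô's formula, under $\mathbb P_0$ the nonnegative process $tu(z_t)$ has drift $C_*\mathbf 1\{|z_t|>1\}$ for $t>0$. Its mean at time $t_0$ is $t_0\int u\phi$, which tends to zero with $t_0$. Localization and Fatou's lemma give
$$\mathbb E_0[\tau u(z_\tau)]\le C_*\mathbb E_0\tau\tag{8}$$
for every stopping time of finite mean, with $\tau u(z_\tau)=0$ when $\tau=0$.

For bounded $\tau$, change measure and substitute $v=\theta\sqrt\tau$. The left side of the proposition becomes $\mathbb E_0[\tau g_R(z_\tau)]$, where
$$g_R(z)=\int_{|v|\ge R}e^{vz-v^2/2}\frac{dv}{|v|^3}=\frac1{\phi(z)}\int_{|v|\ge R}\frac{\phi(v-z)}{|v|^3}\,dv .$$
We have $g_R\le g_1$ and $g_1\sim u$ at infinity. Moreover, $g_R\to0$ uniformly on compact sets as $R\to\infty$. So for any $\eta'>0$ and large $R$, $g_R\le(1+\eta')u+\eta'$ everywhere. Inequality (8) proves the claim for bounded $\tau$, and monotone convergence extends it to all $\tau$. ∎

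### A.7 Sequential designs in Theorem 3

Use full-compliance sites indexed by $\theta\in\mathbb R$, in which $X_2$ has mean $\tanh\theta$ in either arm. Then $y=\tanh\theta$.

Let $V\in[0,1]$ satisfy $\mathbb P(V\ge v)=\sqrt{1-v}$. Under $\Pi$, let $\theta=\pm N^{-V/2}$ with a fair sign if $\eta\le V\le1-\eta$, and let $\theta=0$ otherwise. The null site has mass at least $\sqrt\eta$. On the nonzero support, write $V(\theta)=\log(\theta^{-2})/\ell$. There,
$$\Pi(d\theta)=\frac{d\theta}{2\ell|\theta|\sqrt{1-V(\theta)}},\qquad\text{and we set}\qquad\nu(d\theta)=\frac{d\theta}{2\ell\theta^2}.$$
Balance $\nu$ by an atom at zero and take $r=N^{-1/2+\eta/4}$, so that $\varepsilon\to0$. Along the path, ${\rm ITT}=0$ and $\Psi$ has slope $\gamma=(1-2\eta)/2+o(1)$.

*Step 1: embedding.* Generate the signs $X_2$ as the successive moves of size one of a Brownian motion with drift $\theta$. Each move has mean $\tanh\theta$ and mean duration $\tanh\theta/\theta\le1$. A bounded site rule thus defines a stopping time $\tau$ with $\mathbb E_\theta\tau\le\mathbb E_\theta T$. Revealing the Brownian path up to $\tau$ can only increase $I$. We may therefore take $L=\exp(\theta W_\tau-\theta^2\tau/2)$.

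*Step 2: the cost.* Let $b(t)=\int e^{-\theta^2t/2}\Pi(d\theta)$. Since $\Pi$ is symmetric, the mixture likelihood ratio at time $t$ is at least $b(t)$. Let $\tau'$ be an independent, possibly infinite, time with survival function $b$. Then
$$\mathbb E_\Pi T\ge\mathbb E_\Pi\tau\ge\int_0^\infty\mathbb P_0(\tau>t)\,b(t)\,dt=\mathbb E_0[\tau\wedge\tau'].\tag{9}$$
Take $R$ from Proposition 2. Uniformly over the nonzero support,
$$b(R^2/\theta^2)\ge e^{-R^2/(2\ell)}\,\mathbb P\Big(V\ge V(\theta)+\frac{\log\ell}\ell\Big)=(1-o(1))\sqrt{1-V(\theta)}.\tag{10}$$

*Step 3: the main term.* Take $E=\{|\theta|\ge R/\sqrt\tau\}$. By (3) and (10),
$$\mathbb E_0[A'^2/B]\le\frac1{2\ell}\int\sqrt{1-V(\theta)}\;\mathbb P_\theta\Big(\tau\ge\frac{R^2}{\theta^2}\Big)\frac{d\theta}{|\theta|^3}\le\frac{1+o(1)}{2\ell}\int\mathbb P_\theta\Big(\tau\wedge\tau'\ge\frac{R^2}{\theta^2}\Big)\frac{d\theta}{|\theta|^3},$$
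where the integrals are over the nonzero support. By Proposition 2 and (9), this is at most $(1+o(1))(C_*+\eta)\mathbb E_\Pi T/(2\ell)$.

*Step 4: the remainder.* We have $A''=\int_{0<|\theta|<R/\sqrt\tau}(L-1)\,d\nu-\nu(E)$. By symmetry, $L$ may be replaced by $\cosh(vz_\tau)e^{-v^2/2}$, where $v=\theta\sqrt\tau$. For $|v|\le R$, this differs from one by at most $v^2(1+z_\tau^2)e^{R|z_\tau|}$. Therefore
$$A''^2\le C\ell^{-2}\tau(1+z_\tau^2)^2e^{2R|z_\tau|}\le C\ell^{-2}\tau\{1+u(z_\tau)\}.$$
By (8), $\mathbb E_0A''^2\le C\ell^{-2}\mathbb E_0\tau\le C\ell^{-2}\mathbb E_\Pi T$.

By (4), Lemma 1 applies with $\kappa=(1+o(1))(C_*+\eta)/(2\ell)$. As $\eta\to0$, the resulting constant in front of $\ell/N$ tends to $1/(2C_*)=\phi(1)$.

Here and in Family 2 we have ${\rm ITT}=0$, so the gain from targeting equals $\Psi/2$. This gives its lower bounds. ∎

## Appendix B. Proofs of the upper bounds

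### B.1 Decomposition by scale

Assign each unit to an arm by a fair coin. Replace its outcome by a Bernoulli draw with that mean. The signs (2) are then i.i.d. within a site, with mean $(x,y)$, and $|y|\le x$.

In each construction, a unit supplies a bounded vector $X$ with mean $\theta$, and we estimate the cross-site mean of a function $h(\theta)$. For $\Psi$, we take $h=|y|$. For $Q$, we start from $|x|g(y/x)$, where $g$ is smooth, compactly supported, and equal to the square on $[-1,1]$. Set to zero at $x=0$, this function is smooth away from the origin and equals $y^2/x$ at every site. We also choose a measure of scale $n(\theta)$ such that $|h|\le n$ at every site.

Fix $\Lambda>1$ and let $\delta_j=\Lambda^{-j}$. Let $J$ be the first index with $\delta_J\le N^{-1/2}$. Let $a=\max(1/2,1/\Lambda)$, and let $\omega$ be smooth and nondecreasing, zero below $a$ and one above $1$. Put
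$$\chi_j=\omega(n/\delta_j)-\omega(n/\delta_{j-1}),\qquad f_j=h\chi_j .$$
The $\chi_j$ are nonnegative, sum to at most one, and vanish unless $a\delta_j\le n\le\Lambda\delta_j$. For a fixed $j_0\ge1$, at every site,
$$h=h\,\omega(n/\delta_{j_0-1})+\sum_{j=j_0}^Jf_j+O(N^{-1/2}).\tag{11}$$

In all cases below, $h$ and $n$ are homogeneous of degree one in $(x,y)$ and smooth where $n>0$. It follows that the derivatives of $f_j$ of order $i\le2$ are bounded by $C\delta_j^{1-i}$. Until we average over sites, expectations are conditional on the site.

**Lemma 2.** *Let $f$ be a $C^2$ function on a convex set containing the values of $X$, with derivatives of order $i\le2$ bounded by $C\delta^{1-i}$, where $\delta\le1$. Let $K\ge1$ and $M=\lceil K\delta^{-2}\rceil$. There is a predetermined site rule with expected size $(1+3/K)M$ whose output $Z$ satisfies:*

1. $\mathbb EZ=f(\theta)$ *and* ${\rm Var}(Z)\le C\delta^2/K$.
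2. *If $\mathbb P\{f(\bar X_m)\ne0\}\le Ce^{-\lambda m/M}$ for all $m\ge M$ and some $\lambda\ge c$, then $\mathbb EZ^2\le CK\delta^2e^{-\lambda}$.*

*Proof.* Draw $\Gamma$ with $\mathbb P(\Gamma=l)=q_l=2\cdot3^{-l}/K$ for $l\ge1$, and $\Gamma=0$ otherwise. Enroll $2^\Gamma M$ units, noting that $\mathbb E2^\Gamma=1+3/K$. Let $\bar X'$ and $\bar X''$ be the means of the two halves of the first $2^lM$ units. Put
$$\Delta_l=f(\bar X_{2^lM})-\tfrac12\{f(\bar X')+f(\bar X'')\},\qquad Z=f(\bar X_M)+\mathbf 1\{\Gamma\ge1\}\Delta_\Gamma/q_\Gamma .$$

Taylor's theorem gives $|\Delta_l|\le C\|\bar X'-\bar X''\|^2/\delta$. Hence $\mathbb E\Delta_l^2\le C4^{-l}\delta^2/K^2$, and $\sum_l\mathbb E\Delta_l^2/q_l\le C\delta^2/K$. Also, $\mathbb E\{f(\bar X_M)-f(\theta)\}^2\le C/M$. The means of the $\Delta_l$ telescope to $f(\theta)-\mathbb Ef(\bar X_M)$. This proves Point 1.

Under the condition of Point 2, $\mathbb Ef(\bar X_M)^2\le C\delta^2e^{-\lambda}$ and $\mathbb E\Delta_l^2\le C\delta^2\exp(-\lambda2^{l-1})$. Divide the latter by $q_l$ and sum. ∎

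The first term of (11) is a fixed smooth function. By Lemma 2 with $\delta=K=1$, a separate predetermined experiment with budget $\eta N$ estimates its mean, as well as FS and ITT, with mean squared error $O(1/N)$.

Truncate the estimate of FS to $[p,1]$ and that of ITT to $[-1,1]$, and plug into (1). The root mean squared error for $\sigma^2_{\rm LATE}$ is at most $1/p$ times that for $Q$, plus $O(N^{-1/2})$. Likewise, the root mean squared error for the gain from targeting is at most half that for $\Psi$, plus $O(N^{-1/2})$. It remains to estimate the mean of $\sum_{j=j_0}^Jf_j$.

### B.2 Predetermined designs

Let $Z_j$ be the statistic of Lemma 2 for $f_j$, with a common $K$ and with $M_j=\lceil K\delta_j^{-2}\rceil$. Put
$$\mathcal E^2=\sum_{j=j_0}^J\delta_j^{-2}{\rm Var}(Z_j).$$

**Lemma 3.** *Suppose $|h|\le b\,n$ at every site. There is a predetermined site rule with expected size at most $(K+3)(\ell+C)$ whose output $Y$ satisfies*
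$$\mathbb EY=\sum_{j=j_0}^Jf_j,\qquad\|Y\|_2\le b\Lambda\sum_{j=j_0}^J\chi_j+C\mathcal E .$$

*Proof.* Draw $G\le J$ with $\mathbb P(G\ge j)=\delta_j^2$ for $0\le j\le J$, and one independent $\Gamma$ shared by all $j$. If $G<j_0$, enroll nobody and set $Y=0$. Otherwise enroll $2^\Gamma M_G$ units and set $Y=\sum_{j=j_0}^GZ_j/\delta_j^2$. This is unbiased. The bound on the size follows from
$$\mathbb E\delta_G^{-2}=1+J(1-\Lambda^{-2})\le1+2J\log\Lambda\le\ell+C .$$

Let $z_j=\|Z_j\|_2/\delta_j$. Cauchy–Schwarz gives $\mathbb EY^2\le\sum_{j,k}\Lambda^{-|j-k|}z_jz_k$. The right side is the square of a norm, bounded by both $\|z\|_1$ and $C\|z\|_2$. Since $z_j\le b\Lambda\chi_j+\delta_j^{-1}{\rm Var}(Z_j)^{1/2}$, the triangle inequality for that norm concludes. ∎

We average $Y$ over $\lfloor(1-\eta)N/\{(K+3)(\ell+C)\}\rfloor$ sites.

**Proof of the upper bound in Theorem 2, Point 1.** Replace $X_1$ by $2DO_1$, which is twice a Bernoulli variable with mean $x/2$. Take $n=|x|$, $\Lambda=16$ and $K=j_0=1$. For any $\Lambda\ge2$, define the nested windows
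$$\mathcal W_i(\delta)=[2^{-i-1}\delta,\ 2^i\Lambda\delta],\qquad i=0,1,2,3 .$$
A given number belongs to $\mathcal W_3(\delta_j)$ for a bounded number of $j$.

The multiplicative Chernoff bound gives the following for $i\le2$. If $x\notin\mathcal W_{i+1}(\delta)$, the mean of $m$ copies of $X_1$ lies in $\mathcal W_i(\delta)$ with probability at most $2e^{-cm\delta}$. If $x\in\mathcal W_i(\delta)$, it lies outside $\mathcal W_{i+1}(\delta)$ with probability at most $2e^{-cm\delta}$.

Point 2 of Lemma 2 therefore applies with $\lambda=c/\delta_j$ when $x\notin\mathcal W_1(\delta_j)$. So
$$\delta_j^{-2}\mathbb EZ_j^2\le C\mathbf 1\{x\in\mathcal W_1(\delta_j)\}+Ce^{-c/\delta_j}.\tag{12}$$
Thus $\mathcal E\le C$, and Lemma 3 gives risk $O(\ell/N)$. ∎

**Proof of the predetermined upper bound in Theorem 3.** Take $h=n=|y|$, $\Lambda=1+\eta$ and $j_0=1$. If $n(\theta)\notin[\eta\delta_j,3\delta_j]$, Hoeffding's inequality gives
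$$\mathbb P\{f_j(\bar X_m)\ne0\}\le C\exp\{-(1-O(\eta))m\delta_j^2/2\}.\tag{13}$$
Choose $K=(2+O(\eta))\log J$ so that Point 2 of Lemma 2 applies with $\lambda=(1+\eta)\log J$. Use Point 1 for the boundedly many other $j$. Uniformly over sites,
$$\mathcal E^2\le C/K+CKJ^{-\eta}\to0 .$$
Since $\log J\sim\log\ell$, Lemma 3 with $b=1$ gives risk at most $(2+O(\eta)+o(1))\ell\log\ell/N$. ∎

The exact constant for $Q$ needs one more inequality. For $|r|<1$, define
$$\|(x,y)\|_r^2=\frac{(x+y)^2}{2(1+r)}+\frac{(x-y)^2}{2(1-r)}=x^2+\frac{(y-rx)^2}{1-r^2}.$$

**Lemma 4.** *Let $k=\beta/(2\sqrt2)\approx0.146$. For $|t|\le1$ and $|r|<1$,*
$$|(t-kr)^2-\beta|\le\beta\,\|(1,t)\|_r .$$

*Proof.* The norm is at least one, so the claim holds if $(t-kr)^2\le2\beta$. Otherwise, by the symmetry $(t,r)\mapsto(-t,-r)$, assume $t-kr>\sqrt{2\beta}>0.91$. This forces $r<0.62$ and $t>0.76$.

If $r\le-0.9$, the norm exceeds $3.8$, and $(t-kr)^2\le(1+k)^2<4.8\beta$, as required.

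If $-0.9<r<0.62$, the derivative of the norm in $t$ is at most $(1-r^2)^{-1/2}<2.3$. Hence $(t-kr)^2-\beta\|(1,t)\|_r$ increases as $t$ moves up to one, and it suffices to check $t=1$. There the claim reads
$$1-kr\le\Big\{\beta\Big(1+\sqrt{2/(1+r)}\Big)\Big\}^{1/2}.$$
The right side is log-convex, hence convex, in $r$. The left side is its tangent at $r=0$. ∎

**Proof of the upper bound in Theorem 1, Point 1.** Let $X=(X_1,X_2,X_1X_2)$, with mean $\theta=(x,y,\rho)$, and let $r=\rho/(1+\eta)$. Take $\Lambda=1+\eta$ and
$$n(\theta)=\|(x,y)\|_r,\qquad h(\theta)=|x|g(y/x)-2kry+(k^2r^2-\beta)x .$$
The added polynomial is smooth, so its mean is estimated in the separate experiment. At a site with $x>0$, $h=x\{(y/x-kr)^2-\beta\}$. Lemma 4 gives $|h|\le\beta n$.

We check (13) for $j\ge j_0$, with $j_0$ a large constant. The vector
$$\Big(\frac{X_1+X_2}{\sqrt{2(1+r)}},\ \frac{X_1-X_2}{\sqrt{2(1-r)}}\Big)$$
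is bounded by a constant depending on $\eta$. Its second-moment matrix is diagonal, with entries $(1\pm\rho)/(1\pm r)\le1+\eta$. Apply Bernstein's inequality along a finite $\eta$-net of directions. For all $s$ below a constant depending on $\eta$, the sample mean of $(X_1,X_2)$ is at $\|\cdot\|_r$-distance at least $s$ from $(x,y)$ with probability at most $C\exp\{-(1-O(\eta))ms^2/2\}$.

Except with probability $2e^{-m\eta^4/2}$, the sample mean of $X_1X_2$ is within $\eta^2$ of $\rho$. Using it in place of $\rho$ then changes the norm by a factor $1+O(\eta)$. On that event, $f_j(\bar X_m)\ne0$ and $n(\theta)\notin[\eta\delta_j,3\delta_j]$ together force a distance of at least $(1-O(\eta))\delta_j$. This proves (13) once $j_0$ is large. As before, $\mathcal E\to0$ uniformly with $K=(2+O(\eta))\log J$.

Enlarge $j_0$ so that $\Lambda\delta_{j_0}\le\eta$. Since $n\ge x$, the sum $\sum_{j\ge j_0}\chi_j$ vanishes unless $x\le\eta$. Because ${\rm FS}\ge p$, such sites have probability at most $(1-p)/(1-\eta)$. By Lemma 3, the second moment of $Y$ averaged over sites is at most $(1+O(\eta))(1-p)\beta^2+o(1)$. The risk for $Q$ is therefore at most
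$$(1+O(\eta)+o(1))\,2\beta^2(1-p)\,\ell\log\ell/N .$$
Dividing by $p^2$ gives the result. ∎

### B.3 Sequential designs for the variance of LATEs

**Proof of Theorem 2, Point 3, and of the upper bound in Point 2.** Keep the choices leading to (12), and let $j$ range over all positive integers. At scale $\delta=\delta_j$, first enroll $\delta^{-3/2}$ units. If their mean of $X_1$ lies in $\mathcal W_2(\delta)$, set $w_j=1$. Otherwise set $w_j=\delta^{-1/4}$ with probability $\delta^{1/4}$, and $w_j=0$ with the remaining probability. If $w_j\ne0$, compute $Z_j$ from fresh units.

Then $\mathbb E[w_jZ_j]=f_j$. We always have $\mathbb Ew_j^2\le\delta^{-1/4}$, and the Chernoff bounds give $\mathbb Ew_j^2\le C$ when $x\in\mathcal W_1(\delta)$. By (12),
$$\sum_j\delta_j^{-2}\mathbb E(w_jZ_j)^2\le C .$$
The expected number of units at scale $\delta$, multiplied by $\delta^2$, is at most
$$\delta^{1/2}+4\big[\mathbf 1\{x\in\mathcal W_3(\delta)\}+\delta^{1/4}+2e^{-c\delta^{-1/2}}\big].$$
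The sum of these quantities over $j$ is bounded uniformly in $x$.

Select at most one scale, choosing $j$ with probability $\delta_j^2$, and output $w_jZ_j/\delta_j^2$. Add the statistic of Lemma 2 for the smooth term in (11). The result is unbiased for $y^2/x$, including when $x=0$. Its second moment and expected size are uniformly bounded.

Running this rule with a small probability $q$ and dividing its output by $q$ makes the expected size at most $\epsilon$. Averaging over sites gives risk $O(1/N)$. ∎

With two-sided noncompliance, we screen in several stages.

**Lemma 5.** *Let $\Lambda\ge2$ be an integer, $\delta=\delta_j$ and $K=\lceil64\log J\rceil$. Let $n$ be the absolute mean of a coordinate of $X$ with values $\pm1$. Let $f$ be as in Lemma 2 and vanish unless $n\in\mathcal W_0(\delta)$. There is a sequential site rule whose output $Z'$ is unbiased for $f$ and satisfies*
$$\mathbb EZ'^2\le(1+\eta)f^2+C\delta^2\big[\mathbf 1\{n\in\mathcal W_1(\delta)\}/K+K^2/J^2\big].$$
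*Its expected size is at most $C_\eta K\delta^{-2}$, and at most $C_\eta\delta^{-2}$ when $n\notin\mathcal W_3(\delta)$. Here $C_\eta$ depends only on $\eta$.*

*Proof.* Choose an integer $K_0$ with $e^{192/K_0}\le1+\eta$, and start with weight $w=1$. At stage $s=1,\dots,\lceil\log_4K\rceil$, enroll $K_02^s\delta^{-2}$ fresh units. If the absolute sample mean of the coordinate lies in $\mathcal W_2(\delta)$, the stage succeeds and we continue. If the stage fails, continue with probability $1/4$ and multiply $w$ by four; otherwise stop with $w=0$. After the last stage, compute $Z$ from fresh units and output $Z'=wZ$.

We have $\mathbb Ew=1$ and
$$\mathbb Ew^2=\prod_s\{1+3\,\mathbb P(\text{stage }s\text{ fails})\}\le4K .$$
If $n\in\mathcal W_1(\delta)$, Chebyshev's inequality bounds the failure probability by $64/(K_02^s)$. Then $\mathbb Ew^2\le1+\eta$, and we use Point 1 of Lemma 2. If $n\notin\mathcal W_1(\delta)$, Hoeffding's inequality lets us use Point 2 with $\lambda=K/32\ge2\log J$. This proves the moment bound.

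If $n\notin\mathcal W_3(\delta)$, stage $s$ succeeds with probability at most $256/(K_02^s)$. The probability of continuing through $s$ stages is then at most $4^{-s}e^{768/K_0}$. Summing the costs of the stages and of $Z$ gives $C_\eta\delta^{-2}$. Running every stage costs at most $C_\eta K\delta^{-2}$ in expectation. ∎

**Proof of the upper bound in Theorem 1, Point 2.** Take $h=|x|g(y/x)$, $n=|x|$, $\Lambda=2$ and $j_0=1$. Select at most one $j\le J$, choosing $j$ with probability $\delta_j^2$. Output $Z_j'/\delta_j^2$, where $Z_j'$ is the statistic of Lemma 5 for $f_j$. The second moment is $O(1)$ and the expected size is $O(J+K)=O(\ell)$. Averaging over sites gives risk $O(\ell/N)$. ∎

### B.4 Proof of Proposition 1

We have $U_2\le1$. For $t\ge3$, $U_t$ is the average of its leave-one-out versions, so $(U_t)_+\le\bar U_t$ by Jensen's inequality.

We claim that, given $\bar\xi_t$, the probability of continuing through draw $t$ is $(U_t)_+$. This holds for $t=2$. Suppose it holds for $t-1$. Given $(\bar\xi_{t-1},\xi_t)$, the probability of continuing through draw $t-1$ is $(U_{t-1})_+$. By exchangeability, given $\bar\xi_t$ it is $\bar U_t$. Multiplying by $(U_t)_+/\bar U_t$ proves the claim.

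Finally, $\mathbb E_m(U_t)_+\ge\mathbb E_mU_t=m^2$, and $(t-1)(U_t)_+=(t\bar\xi_t^{\,2}-1)_+$. When $m=0$, the mean of this last variable is at most one. By the central limit theorem and uniform integrability, it converges to $\int(z^2-1)_+\phi(z)\,dz=2\phi(1)$. ∎

### B.5 The sequential upper bound in Theorem 3

Take $h=n=|y|$ and $j_0=2$. Let $1/\eta$ be an integer, and let $\Lambda$ be a large multiple of it, to be fixed in Step 4. Put $k_j=\eta\Lambda^{j-1}$.

*Step 1: batches.* At scale $j$, a batch enrolls units until the sum of their signs $X_2$ reaches $\pm k_j$. It returns the sign of that sum. By the gambler's-ruin formulas, this sign has mean
$$m_j(y)=\tanh(k_j\,{\rm artanh}\,y),$$
and the expected batch size is $k_jm_j(y)/y\le\min(k_j^2,k_j/|y|)$. The expected exit time from any starting point is at most $4k_j^2$, so the batch size has second moment at most $32k_j^4$.

Also, $\tanh(k_j|y|)\le|m_j(y)|\le k_j|y|$. On the support of $f_j$ we have $\eta/(2\Lambda)\le k_j|y|\le\eta$, and hence
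$$(1-\eta)k_j|y|\le|m_j(y)|\le\eta.\tag{14}$$

*Step 2: the site rule.* Let $v_j=\sqrt{1+\eta-j/J}$. Select at most one scale, choosing $j\in\{2,\dots,J\}$ with probability $\pi_j=2/(v_jk_j^2)$. These probabilities sum to less than one when $\Lambda$ is large.

Draw two batches and stop unless their signs differ. Then apply the rule of Proposition 1 to the signs of fresh batches. The site *passes* if that rule continues through $\Lambda^2$ batches. This has probability $q(m_j(y))$, where $q$ is the fixed polynomial
$$q(m)=\tfrac12(1-m^2)\,\mathbb E_m(U_{\Lambda^2})_+\ge\tfrac12(1-m^2)m^2.\tag{15}$$

On the support of $f_j$, $q(m_j)$ is bounded below by a positive constant, and the $i$th derivative of $m_j$ is $O(k_j^i)$ for $i\le2$. So $\tilde f_j=f_j/q(m_j)$ satisfies the conditions of Lemma 5.

If the site passes, compute $Z_j'$ for $\tilde f_j$ from fresh units and output $Y=Z_j'/\pi_j$. In all other cases, output zero. Then $\mathbb EY=\sum_jf_j(y)$.

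*Step 3: the second moment.* Define
$$s(y)=\min\Big\{1,\frac{\log(1/|y|)}{J\log\Lambda}\Big\},\qquad v(y)=\sqrt{1+\eta-s(y)} .$$
If $\chi_j(y)\ne0$, then $|j/J-s(y)|\le1/J$. By Lemma 5, (14) and (15), uniformly in $y$,
$$\mathbb EY^2\le(1+\eta)\sum_j\frac{v_jk_j^2y^2\chi_j^2}{2q(m_j)}+o(1)\le(1+O(\eta))\,v(y)+o(1).\tag{16}$$

*Step 4: the expected size.* By Wald's identity, the expected number of units in batches is the expected number of batches times the expected batch size. We split the scales into three groups.

First suppose $|y|\le\delta_j/J$. Then $m_j\to0$ uniformly and $|y|\notin\mathcal W_3(\delta_j)$. Since $\delta_j^{-2}=k_j^2\Lambda^2/\eta^2$, scale $j$ contributes at most
$$\frac1{v_j}\Big\{6+\sum_{t=2}^{\Lambda^2-1}\mathbb E_0(U_t)_++\frac{C_\eta\Lambda^2}{\eta^2(\Lambda^2-1)}+o(1)\Big\}$$
to the expected size. By Proposition 1, the sum is asymptotic to $4\phi(1)\log\Lambda$ as $\Lambda\to\infty$, while the other terms stay bounded. Fix $\Lambda$ so large that the braces are at most $(1+\eta)4\phi(1)\log\Lambda$ for all large $N$. These scales satisfy $j\le s(y)J$, and
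$$\sum_{j\le s(y)J}v_j^{-1}\le2J\{\sqrt{1+\eta}-v(y)\}+C .$$

Next suppose $|y|\ge J\delta_j$. Then $k_j|y|\to\infty$ uniformly. Batches have expected size $o(k_j^2)$, $q(m_j)\to0$, and $|y|\notin\mathcal W_3(\delta_j)$. Each such scale contributes $o(1)$.

The remaining $O(\log J)$ scales contribute $O(K)$ each. Since $J\log\Lambda\sim\ell/2$, the size $T$ of the site satisfies, uniformly in $y$,
$$\mathbb ET\le(1+\eta)\,4\phi(1)\,\ell\,\{\sqrt{1+\eta}-v(y)\}+o(\ell).\tag{17}$$

From now on, expectations also average over sites. Let $\bar v=\mathbb E\,v(y)$. Because $\bar v(\sqrt{1+\eta}-\bar v)\le(1+\eta)/4$, (16) and (17) give, uniformly over populations,
$$\mathbb E[Y^2]\,\mathbb E[T]\le\{\phi(1)+O(\eta)+o(1)\}\,\ell.\tag{18}$$

*Step 5: the number of sites.* The mean size $\mathbb ET$ is unknown, so we estimate it. Let $T'$ be $T$ with the size of the final sample, the one drawn in Lemma 2, replaced by its known mean whenever that sample is reached. Then $\mathbb ET'=\mathbb ET$ and
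$$\mathbb ET'^2\le C\sum_j\pi_jK^2\delta_j^{-4}\le CK^2N .$$

Run a pilot on $\lceil N/\ell^{3/2}\rceil$ sites. Its expected cost is $o(N)$, and its average $\bar T'$ has variance $O(K^2\ell^{3/2})=o(\ell^2)$. Then average $Y$ over
$$\widehat n=\Big\lceil\frac{(1-2\eta)N}{\bar T'+\eta\ell}\Big\rceil$$
fresh sites.

By Chebyshev's inequality, $\bar T'+\eta\ell\ge\mathbb ET$ with probability tending to one. The ratio $\mathbb ET/(\bar T'+\eta\ell)$ is always bounded by a constant. So this stage has expected cost at most $(1-2\eta+o(1))N$. Together with the pilot and the separate experiment, the design has budget $N$ when $N$ is large.

Given the pilot, the average is unbiased for the mean of $\sum_jf_j$. Its variance is at most
$$\mathbb E[Y^2]\,\mathbb E[1/\widehat n]\le\frac{\mathbb E[Y^2]\,(\mathbb ET+\eta\ell)}{(1-2\eta)N}\le\{\phi(1)+O(\eta)+o(1)\}\frac\ell N ,$$
by (16) and (18). Letting $\eta\to0$ gives the constant $\phi(1)=1/\sqrt{2\pi e}$. ∎
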